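# Fixed Frequencies versus Independent Samples under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally private protocol can be analysed on a database with fixed frequencies, or on data drawn independently from a distribution. We show that every guarantee in the second model carries over to the first, at a cost that depends only on the privacy parameter. Each outcome of an $\varepsilon$-LDP protocol is at most $M(\varepsilon)$ times as likely under fixed frequencies $f$ as under independent sampling from $f$, whatever the number of users, the alphabets and the amount of interaction. We prove that $M(\varepsilon)\le\exp(c_*(\mathrm e^\varepsilon-1))$, where the constant $c_*=0.3303\ldots$ is optimal. We determine $M(\varepsilon)$ exactly for $\varepsilon\le\frac12\log2$ and for all large $\varepsilon$. The main tool is a new upper bound for permanents. For large populations, we relate the cost to the gap between two entropy constants of Lopuhaä-Zwakenberg, Li, Škorić and Li, and we bound this gap independently of the number of outputs.

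## 1 Introduction

Under Local Differential Privacy (LDP), each of $n$ users holds a value from a set of size $a$ and reveals only a randomised report. An aggregator can use the reports to estimate the distribution $P$ from which the values were drawn, or the frequencies $F$ with which they actually occur. Lopuhaä-Zwakenberg, Li, Škorić and Li [1] study the two problems side by side.

The first problem is the more tractable one, since given $P$ the reports are independent and identically distributed. Given $F$, their likelihood is a permanent. For this reason [1] estimates $F$ by the maximum likelihood estimator (MLE) of $P$, on the grounds that $F\approx P$ for large $n$.

However, the two models do not merge as $n$ grows, because $F-P$ has the same order $n^{-1/2}$ as the estimation error. Moreover, an estimator could do well under independent sampling and still fail on one particular frequency vector, as each of these is unlikely to be sampled. This leads to the following question.

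**Question 1.1.** *How much more likely can an outcome of an LDP protocol be when the users' frequencies equal $f$ than when their values are drawn independently from $f$?*

Without privacy the answer is $1/\mathbb P(F=f\mid P=f)$. This has order $n^{(a-1)/2}$ for a fixed alphabet, and equals $n^n/n!$ when all values are distinct. We show that privacy removes the dependence on both $n$ and $a$.

### 1.1 Our contributions

Let $M(\varepsilon)$ be the supremum of the factor in Question 1.1 over all $\varepsilon$-LDP protocols, population sizes and frequency vectors. Throughout, $\varepsilon>0$ and $\lambda=\mathrm e^\varepsilon-1$.

**Theorem 1.2 (Informal version of Theorem 3.1).** *One has $M(\varepsilon)\le\mathrm e^{c_*\lambda}$, and $c_*=0.3303\ldots$ cannot be lowered. If $\varepsilon\le\frac12\log2$, or if $\varepsilon$ is large enough, then*
$$M(\varepsilon)=\max_{k\ge1}\Big(1+\frac\lambda k\Big)^{-k}\sum_{m=0}^k\frac{\lambda^m}{m!},$$
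*and this value is attained by Randomised Response.*

We do not prove the exact formula for intermediate $\varepsilon$. There our bounds give, for example, $1.05\le M(\frac12)\le1.08$, $1.29\le M(1)\le1.64$ and $4.37\le M(2)\le8.26$. Thus at $\varepsilon=1$, any tail bound or risk bound proved for independent data holds for fixed frequencies after multiplication by $1.64$.

| Source | Quantity | Value |
|---|---|---|
| Method of types | largest ratio | $\le(n+1)^{a-1}$ |
| Brégman–Soules bound, see [8] | largest ratio | $\le n^{O(\mathrm e^\varepsilon)}$ |
| Han and Niles-Weed [5] | mean ratio, no interaction | $\le\exp(O(\varepsilon\mathrm e^\varepsilon))$ |
| New upper bound | largest ratio | $\le\exp(c_*(\mathrm e^\varepsilon-1))$ |
| Attainable | largest ratio | $\exp(c_*\mathrm e^\varepsilon-O(\varepsilon))$ |

*Table 1: The likelihood ratio between the two models, for $\varepsilon\ge1$.*

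Our second result concerns a fixed alphabet and $n\to\infty$. For this regime, [1] introduces constants $\gamma_\mu(\mathcal Q)$ and $\delta_\mu(\mathcal Q)$, which describe the uncertainty left about $P$ and $F$ under a prior $\mu$. It bounds their difference by $b\varepsilon/2$, where $b$ is the number of outputs, and leaves open whether the dependence on $b$ is real.

**Theorem 1.3 (Informal version of Theorems 4.1 and 4.2).** *For large populations, the logarithm of the factor in Question 1.1 is governed by the integrand of $\gamma_\mu-\delta_\mu$. For every protocol and prior,*
$$\gamma_\mu(\mathcal Q)-\delta_\mu(\mathcal Q)\le\min\{\lambda^2/8,\ c_\infty\lambda\},\qquad c_\infty\approx0.1488,$$
*and both constants are optimal.*

Section 2 translates the question into one about permanents. Section 3 treats arbitrary populations and Section 4 large ones. Section 5 draws the consequences for estimators, including the MLE.

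### 1.2 Related work

A frequency estimator is also a distribution estimator, up to the sampling error; see for instance [2]. We supply a converse. Pan [3] studies optimal constants for both problems, and notes that the optimality proof for distributions does not directly apply to frequencies.

The closest work compares a randomly permuted sample with its independent counterpart in an averaged sense. Tang and Polyanskiy [4] bound the Kullback–Leibler divergence by a constant that grows with the alphabet. Han and Niles-Weed [5] obtain a dimension-free bound on the $\chi^2$-divergence, which Liang and Han [6] sharpen. These results concern one channel used by all users, and they do not bound individual likelihood ratios.

Since $1+\chi^2$ is the mean ratio under fixed frequencies, our theorem also gives $\log(1+\chi^2)\le c_*\lambda$. For large $\varepsilon$ this removes the factor $\varepsilon$ from the bound of [5]. The bound of [6] retains a term of order $\mathrm e^\varepsilon\log\varepsilon$ in the worst case. For small $\varepsilon$, the $\chi^2$-bounds of [5] are better than the one we obtain.

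Pointwise domination by independent samples, with a factor polynomial in $n$, is known as a de Finetti reduction [7]. We are not aware of an earlier such bound for LDP protocols that is free of both $n$ and $a$.

Our proofs borrow several ideas. Identities obtained by exchanging two columns of a permanent are used by Roos [9] for additive error bounds, and a related interpolation appears in Carlen, Lieb and Loss [10]. Splitting off the part of a protocol that ignores the input is the privacy blanket of [11]. Bounding a sum over matchings through its logarithmic derivative follows [12], and the reduction to two-valued rows follows [14]. Determinants like the one in Theorem 4.1 are known to govern dense permanents [13, 6], so the main contribution of Section 4 is their maximisation.

## 2 Preliminaries

### 2.1 Setting

We use the notation of [1]. User $i$ holds $X_i\in\mathcal A$ and reports $Y_i=\mathcal Q(X_i)$. The protocol has matrix $Q_{y|x}=\mathbb P(\mathcal Q(x)=y)$, and it satisfies $\varepsilon$-LDP if $Q_{y|x}\le\mathrm e^\varepsilon Q_{y|x'}$ for all $x,x',y$. We discard outputs that never occur, so all entries are positive. We assume nothing about the rank of $Q$.

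Given $P=p$, the $X_i$ are independent with law $p$. A *frequency vector* is a distribution $f$ with $nf\in\mathbb Z^a$. Given $F=f$, the vector $\vec X$ is a uniformly random arrangement of a database with frequencies $f$. For an outcome $\vec y$, write
$$\ell(p)=\mathbb P(\vec Y=\vec y\mid P=p),\qquad L(f)=\mathbb P(\vec Y=\vec y\mid F=f).$$

**Definition 2.1.** $M(\varepsilon)$ is the supremum of $L(f)/\ell(f)$ over all $n$, $\mathcal A$, $f$, $\vec y$ and all $\varepsilon$-LDP protocols $\mathcal Q$.

We only use that
$$\mathbb P(\vec Y=\vec y\mid\vec X=\vec x)=\prod_{i=1}^n g_i(x_i),\qquad 0<g_i(x)\le\mathrm e^\varepsilon g_i(x').\tag{1}$$
This also covers interactive protocols, with $\vec y$ the transcript. If each message is computed from the sender's value, the sender's coins and the earlier messages, then the probability of a transcript factorises over the users. The inequalities in (1) then say that the transcript is $\varepsilon$-private for each user.

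### 2.2 Permanents

For a positive $n\times n$ matrix $A$ with row means $\bar A_i$, put
$$R(A)=\frac{\operatorname{per}A}{n!\,\prod_i\bar A_i}.$$
Call $A$ *extremal* if $A_{ij}=1+\lambda\mathbf 1[j\in B_i]$ for nonempty sets $B_i\subseteq\{1,\dots,n\}$. We write $d_i=|B_i|$.

**Lemma 2.2.** *$M(\varepsilon)$ is the supremum of $R(A)$ over extremal matrices of all sizes. Moreover, $L(f)\le M(\varepsilon)\ell(f)$ whenever (1) holds.*

*Proof.* List a database with frequencies $f$ as $x^1,\dots,x^n$, and set $A_{ij}=g_i(x^j)$. Then $L(f)=\operatorname{per}A/n!$ and $\ell(f)=\prod_i\bar A_i$. Scaling a row does not change $R$, so we may take all entries in $[1,\mathrm e^\varepsilon]$. As a function of one entry, $R$ is a ratio of positive affine functions, hence monotone. We can therefore move the entries to endpoints, one at a time, without decreasing $R$. A row of ones can then be multiplied by $\mathrm e^\varepsilon$.

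Conversely, let $A$ be extremal. Put $Q_{i|j}=\eta A_{ij}$ for $1\le i,j\le n$, and $Q_{0|j}=1-\eta\sum_iA_{ij}$. For small $\eta>0$ this is an $\varepsilon$-LDP protocol. With $f$ uniform and $\vec y=(1,\dots,n)$, its ratio is $R(A)$. ∎

For Randomised Response with $k$ users holding $k$ distinct values, the outcome $(1,\dots,k)$ corresponds to $B_i=\{i\}$. The permanent is then $\sum_m\binom km\lambda^m(k-m)!$, so the ratio is
$$R_k=\Big(1+\frac\lambda k\Big)^{-k}\sum_{m=0}^k\frac{\lambda^m}{m!}.$$
We have $R_2=1+\tanh^2(\varepsilon/2)$ and $R_k\to1$, so $M_{\mathrm{RR}}(\varepsilon)=\max_kR_k$ exists.

## 3 Bounds for every population size

Let $\psi(\nu)=\nu(1-\log(1+\nu))$. Its derivative $\frac1{1+\nu}-\log(1+\nu)$ is strictly decreasing and vanishes at a point $\nu_0\in(0.76,0.77)$. Define $c_*=\psi(\nu_0)=0.3303\ldots$.

**Theorem 3.1.**

1. *For every $\varepsilon$, one has $M_{\mathrm{RR}}(\varepsilon)\le M(\varepsilon)\le\mathrm e^{c_*\lambda}$ and $M(\varepsilon)\le\max\{R_2,\mathrm e^{\lambda^2/6}\}$.*
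2. *As $\varepsilon\to\infty$, one has $\log M_{\mathrm{RR}}(\varepsilon)\ge c_*\lambda-O(\varepsilon)$.*
3. *If $\varepsilon\le\frac12\log2$, then $M(\varepsilon)=M_{\mathrm{RR}}(\varepsilon)=1+\tanh^2(\varepsilon/2)$.*
4. *There is an $\varepsilon_0$ such that $M(\varepsilon)=M_{\mathrm{RR}}(\varepsilon)$ for all $\varepsilon\ge\varepsilon_0$.*

The proof has three steps:

1. We write the permanent as a sum over partial matchings, and derive an identity in which the interaction between rows appears as a negative square (Lemma 3.2).
2. We drop the square and integrate, which gives bounds that factorise over the rows (Proposition 3.3).
3. We compare the row factors, and find that rows with $d_i=1$ are the worst (Sections 3.3 and 3.4).

### 3.1 An exchange identity

Fix nonempty sets $B_1,\dots,B_n$. For $w\in\mathbb R^n_{\ge0}$, let
$$A(w)_{ij}=1+w_i\mathbf 1[j\in B_i],\qquad Z(w)=\operatorname{per}A(w)/n!.$$
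A *matching* $\sigma$ assigns distinct columns to some of the rows, with row $i$ assigned a column in $B_i$. Let $V$ and $U$ be its sets of unmatched rows and columns. Put $N=|V|=|U|$ and $u_i=|B_i\cap U|$. Expanding the products in the permanent gives
$$Z=\sum_\sigma\omega(\sigma),\qquad\omega(\sigma)=\frac{N!}{n!}\prod_{i\notin V}w_i.$$
Thus $Z$ is affine in each $w_i$ and has nonnegative coefficients. Let $Z_m$ be its homogeneous part of degree $m$. A superscript $(i)$ means that $w_i$ is set to zero, so that $Z^{(i)}=Z-w_i\partial_iZ$.

**Lemma 3.2.** *For $w\in\mathbb R^n_{\ge0}$,*
$$\sum_iw_i\partial_iZ-\frac1n\sum_id_iw_iZ^{(i)}\le\frac1n\sum_{\sigma:\,N\ge2}\omega(\sigma)\sum_{i\in V}w_i^2\,\frac{u_i(N-u_i)}{N(N-1)}.\tag{2}$$
*Furthermore, for every $m\ge0$,*
$$(m+1)Z_{m+1}\le\frac1n\sum_iw_i\big(d_iZ_m^{(i)}+w_i\partial_iZ_m\big).\tag{3}$$

*Proof.* Write $A=A(w)$, with columns $A^1,\dots,A^n$. Let $A^{j\leftarrow j'}$ be $A$ with column $j$ replaced by $A^{j'}$. For $j\ne j'$, put $\Delta=A^j-A^{j'}$, and let $K_{jj'}$ be the permanent of $A$ with both columns $j$ and $j'$ replaced by $\Delta$. The permanent is symmetric and multilinear in the columns, so
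$$-K_{jj'}=2\operatorname{per}A-\operatorname{per}A^{j\leftarrow j'}-\operatorname{per}A^{j'\leftarrow j}.$$
Let $A(i|j)$ denote $A$ without row $i$ and column $j$. Expanding along column $j$, and including the terms $j=j'$, we get
$$\sum_{j,j'}\operatorname{per}A^{j\leftarrow j'}=\sum_in\bar A_i\sum_j\operatorname{per}A(i|j)=n\cdot n!\sum_i\bar A_iZ^{(i)}.$$
Since $\bar A_i=1+d_iw_i/n$, it follows that
$$-\frac1{n\cdot n!}\sum_{j<j'}K_{jj'}=nZ-\sum_i\bar A_iZ^{(i)},$$
which is the left side of (2).

Now expand the other $n-2$ columns in $K_{jj'}$, each as the all-ones vector plus a remainder. The columns that use the remainder determine a matching with $j,j'\in U$. Two of its unmatched rows go to the copies of $\Delta$, and the rest go to all-ones columns in $(N-2)!$ ways. Hence
$$-\frac{K_{jj'}}{n!}=\sum_{\sigma:\,j,j'\in U}\frac{\omega(\sigma)}{N(N-1)}\Big[\sum_{i\in V}\Delta_i^2-\Big(\sum_{i\in V}\Delta_i\Big)^2\Big].$$
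Drop the last square. The sum of $\Delta_i^2$ over the pairs $\{j,j'\}\subseteq U$ is $w_i^2u_i(N-u_i)$, which proves (2).

Before the square was dropped we had an identity of polynomials, in which the term of $\sigma$ is homogeneous of degree $|\sigma|+2$. So (2) holds in each degree separately. In degree $m+1$, its left side is $(m+1)Z_{m+1}-\frac1n\sum_id_iw_iZ_m^{(i)}$. On the right we use $\frac{u(N-u)}{N(N-1)}\le\frac uN$, which holds for integers $0\le u\le N$. An unmatched row $i$ can be matched in $u_i$ ways, and doing so multiplies $\omega$ by $w_i/N$. Therefore
$$\sum_{|\sigma|=m-1,\ i\in V}\omega(\sigma)\frac{w_iu_i}N=w_i\partial_iZ_m,$$
and (3) follows. ∎

### 3.2 Bounds on the permanent

For integers $d\ge1$, define
$$\varphi_d(z)=(1+(d-1)z)^{d/(d-1)},\qquad E_d(z)=\sum_{m\ge0}d^{\,m-\binom m2}\frac{z^m}{m!},$$
with $\varphi_1(z)=\mathrm e^z$. Note that $E_1(z)=\mathrm e^z$ and $E_d'(z)=d\,E_d(z/d)$.

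**Proposition 3.3.** *Let $w\in\mathbb R^n_{\ge0}$.*

*(a) $Z(w)\le\prod_i\varphi_{d_i}(w_i/n)$.*

*(b) If $n\ge3$ and all $w_i\le\lambda$, then $R(A(w))\le\mathrm e^{\lambda^2/6}$.*

*(c) $Z_m(w)\le W_m(w)$, where $W_m$ is the part of degree $m$ of $\prod_iE_{d_i}(w_i/n)$.*

*Proof.* For numbers $\beta_i\ge0$, consider the path
$$w_i(t)=\frac{tw_i}{1+(1-t)\beta_iw_i},\qquad0\le t\le1.$$
It runs from $0$ to $w$, and satisfies $w_i(t)\le tw_i$ and $t\,w_i'(t)=w_i(t)(1+\beta_iw_i(t))$. In the derivatives below, all quantities are evaluated on this path.

(a) Take $\beta_i=(d_i-1)/n$. Summing (3) over $m$ and substituting $Z^{(i)}=Z-w_i\partial_iZ$ gives
$$\sum_i(1+\beta_iw_i)\,w_i\partial_iZ\le\frac Zn\sum_id_iw_i.$$
Consequently
$$t\frac{\mathrm d}{\mathrm dt}\log Z\le\frac1n\sum_id_iw_i=t\frac{\mathrm d}{\mathrm dt}\log\prod_i\varphi_{d_i}(w_i/n).$$
Both logarithms vanish at $t=0$, which proves (a).

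(b) Take $\beta_i=d_i/n$. Then $t\frac{\mathrm d}{\mathrm dt}\log\bar A_i=d_iw_i/n$, so $t\frac{\mathrm d}{\mathrm dt}\log R$ is the left side of (2) divided by $Z$. Thus
$$t\frac{\mathrm d}{\mathrm dt}\log R\le\frac{t^2\lambda^2}n\max_{2\le N\le n}\frac{\lfloor N^2/4\rfloor}{N-1}.$$
The last fraction equals $1$ for $N=2,3$, and is at most $N/3$ for $N\ge4$. As $n\ge3$, the right side is at most $t^2\lambda^2/3$. Integrating gives (b).

(c) Let $w^{[i]}$ be $w$ with $w_i$ replaced by $w_i/d_i$. Since $Z_m$ is affine in $w_i$, inequality (3) reads
$$(m+1)Z_{m+1}(w)\le\frac1n\sum_id_iw_iZ_m(w^{[i]}).$$
By Euler's identity and the differential equation for $E_d$, the $W_m$ satisfy this recursion with equality. Since $Z_0=W_0=1$, the claim follows by induction. ∎

### 3.3 Upper bounds from $\varepsilon$-LDP

Let $A$ be extremal, so that all $w_i=\lambda$, and put $z=\lambda/n$. If $z\le1$ we apply Proposition 3.3(a) directly. If $z>1$ we first use $Z(\lambda,\dots,\lambda)\le z^nZ(n,\dots,n)$, which holds because $Z$ has nonnegative coefficients and degree at most $n$. In both cases
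$$\log R(A)\le\sum_ih_{d_i}(z),\qquad h_d(z)=\log\frac{\max\{1,z\}\,\varphi_d(\min\{1,z\})}{1+dz}.\tag{4}$$
The following elementary lemma is proved in Appendix A.

**Lemma 3.4.** *If $z\ge1$, then $h_1(z)=z\,\psi(1/z)$. If $d\ge2$ or $z\le1$, then $h_d(z)\le0.328\,z$.*

*Proof of Theorem 3.1(1).* The lower bound is the example of Section 2.2. By Lemma 3.4, every term in (4) is at most $c_*z$, so $\log R(A)\le c_*\lambda$.

For the last bound, Proposition 3.3(b) covers $n\ge3$, and $R(A)=1$ if $n=1$. If $n=2$, scale the rows to $(1+v_i,1-v_i)$. Then $|v_i|\le\tanh(\varepsilon/2)$, and $R(A)=1-v_1v_2\le R_2$. ∎

### 3.4 Tightness

*Proof of Theorem 3.1(2).* Keep only the term $m=k$ in $R_k$, and use $k!\le\mathrm e\sqrt k\,(k/\mathrm e)^k$. This gives
$$\log R_k\ge\lambda\psi(k/\lambda)-1-\tfrac12\log k.$$
Now take $k=\lceil\nu_0\lambda\rceil$. ∎

*Proof of Theorem 3.1(3).* We have $\tanh(\varepsilon/2)=\lambda/(2+\lambda)$. Using $\log(1+x)\ge x/(1+x)$,
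$$\log R_2\ge\frac{\lambda^2}{(2+\lambda)^2+\lambda^2}=\frac{\lambda^2}{2+2\mathrm e^{2\varepsilon}}\ge\frac{\lambda^2}6.$$
Part 1 now gives $M(\varepsilon)\le R_2$. ∎

*Proof of Theorem 3.1(4).* Suppose not. Then there is a sequence $\lambda\to\infty$ with extremal matrices satisfying $R(A)>M_{\mathrm{RR}}(\varepsilon)$. Let $H=\{i:d_i\ge2\}$ and $\nu=n/\lambda=1/z$. By part 2, inequality (4) and Lemma 3.4,
$$c_*-o(1)\le\frac{\log R(A)}\lambda\le0.328\,\frac{|H|}n+\Big(1-\frac{|H|}n\Big)\frac{h_1(z)}z.$$
Since $h_1(z)/z\le c_*$ and $c_*>0.328$, this forces $|H|/n\to0$ and $h_1(z)/z\to c_*$. By Lemma 3.4 and the strict concavity of $\psi$, we get $\nu\to\nu_0$. In particular $n\to\infty$, and eventually $0.76\le\nu\le0.77$.

Put $n'=n-|H|$. By Proposition 3.3(c), $Z_m$ is at most $z^m$ times the coefficient of $\tau^m$ in $\mathrm e^{n'\tau}\prod_{i\in H}E_{d_i}(\tau)$. Also $Z_m=0$ for $m>n$. If $H$ were empty, this would give $R(A)\le R_n$. So $H$ is nonempty.

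Every coefficient of $\mathrm e^{n'\tau}$ is at most $n'^{\,n'}/n'!\le\mathrm e^{n'}/\sqrt{2\pi n'}$. Summing the geometric series over $m\le n$ gives
$$Z\le\frac{z^n}{1-\nu}\cdot\frac{\mathrm e^{n'}}{\sqrt{2\pi n'}}\prod_{i\in H}E_{d_i}(1).$$
On the other hand, Stirling's formula and dominated convergence give
$$\sum_{m=0}^n\frac{\lambda^m}{m!}=\frac{\lambda^n}{n!}\sum_{l=0}^n\frac{n(n-1)\cdots(n-l+1)}{\lambda^l}=(1+o(1))\frac{z^n}{1-\nu}\cdot\frac{\mathrm e^n}{\sqrt{2\pi n}}.$$
Dividing, and using $n'/n\to1$, we find
$$\frac{R(A)}{R_n}\le(1+o(1))\prod_{i\in H}\frac{E_{d_i}(1)\,(1+\nu)}{\mathrm e\,(d_i+\nu)}.$$
For $d\ge2$ we have
$$E_d(1)\le1+d+\frac d2+\frac16+\frac14\sum_{m\ge4}\frac1{m!}<1.5\,d+1.18\le1.515\,(d+0.76).$$
Each factor in the product is therefore at most $1.515\cdot1.77/\mathrm e<0.99$. There is at least one factor, so eventually $R(A)<R_n$, a contradiction. ∎

## 4 Large populations

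The ratios $R_k$ come from small populations in which all values are distinct. We now fix the alphabet and let $n$ grow.

Let $p$ be a distribution with positive entries, let $X\sim p$, and let $Y=\mathcal Q(X)$. Let $\xi$ and $\eta$ be the indicator vectors of $X$ and $Y$, each with its last coordinate removed. The matrix $G_p$ of [1] is $\mathbb E\operatorname{Cov}(\eta\mid X)$, and the definitions in [1, Section 4.2] give
$$\gamma_\mu(\mathcal Q)-\delta_\mu(\mathcal Q)=\mathbb E_{P\sim\mu}\Gamma(\mathcal Q,P),\qquad\Gamma(\mathcal Q,p)=\frac12\log\frac{\prod_y(Qp)_y}{\det G_p}.$$

Here $\prod_y(Qp)_y=\det\operatorname{Cov}\eta$. Every function of $X$ is affine in $\xi$, and every function of $Y$ is affine in $\eta$. Hence the two Schur complements of the joint covariance matrix of $(\xi,\eta)$ are $G_p$ and $\mathbb E\operatorname{Cov}(\xi\mid Y)$. Computing its determinant in both ways gives
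$$\mathrm e^{-2\Gamma(\mathcal Q,p)}=\frac{\det\mathbb E\operatorname{Cov}(\xi\mid Y)}{\det\operatorname{Cov}\xi}=\prod_{j=1}^{a-1}(1-\kappa_j).\tag{5}$$
The $\kappa_j$ are the eigenvalues of the quadratic form $v\mapsto\operatorname{Var}\mathbb E[v(X)\mid Y]$ on the mean-zero functions in $L^2(p)$. The last equality is the law of total variance.

### 4.1 The limiting ratio

**Theorem 4.1.** *Let $f_n\to p$ be frequency vectors. With suprema taken over $\varepsilon$-LDP protocols on $\mathcal A$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal Q,\vec y}\ \log\frac{L(f_n)}{\ell(f_n)}=\sup_{\mathcal Q}\Gamma(\mathcal Q,p).$$

*Proof.* By Bayes' rule,
$$\frac{L(f)}{\ell(f)}=\frac{\mathbb P(F=f\mid\vec Y=\vec y,\,P=f)}{\mathbb P(F=f\mid P=f)}.$$
Under either conditioning the $X_i$ are independent. In the numerator, $X_i$ has law proportional to $f_xg_i(x)$. For $f=f_n$ and large $n$, all these probabilities are bounded below by a positive constant.

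Let $\xi_i$ be the truncated indicator vectors, and put $\Sigma_n=\frac1n\sum_i\operatorname{Cov}\xi_i$. The local limit theorem gives
$$(2\pi n)^{\frac{a-1}2}\,\mathbb P\Big(\sum_i\xi_i=t\Big)=\frac{\exp(-\zeta^{\mathrm T}\Sigma_n^{-1}\zeta/2n)}{\sqrt{\det\Sigma_n}}+o(1),\qquad\zeta=t-\sum_i\mathbb E\xi_i,\tag{6}$$
uniformly in $t\in\mathbb Z^{a-1}$ and in the laws. Indeed, the characteristic functions have modulus at most $\mathrm e^{-c\|\vartheta\|^2}$ on $[-\pi,\pi]^{a-1}$, for a common $c>0$. So (6) follows from Fourier inversion, a second-order expansion and dominated convergence. For the denominator, $\zeta=0$ and $\Sigma_n\to\operatorname{Cov}\xi$.

For the lower bound, fix $\mathcal Q$ and choose $\vec y$ with tallies within $1$ of $nQf_n$. In the numerator, $\zeta=O(1)$ and $\Sigma_n\to\mathbb E\operatorname{Cov}(\xi\mid Y)$. By (5), the ratio tends to $\mathrm e^{\Gamma(\mathcal Q,p)}$.

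For the upper bound, the ratio is monotone in each $g_i(x)$, as in Lemma 2.2. So we may assume that $g_i=1+\lambda\mathbf 1_{B_i}$ with $B_i\subseteq\mathcal A$. Pass to a subsequence that realises the limit superior, and along which the fraction of users with $B_i=B$ tends to some $q_B$. Put
$$Q_{B|x}=q_B\,\frac{1+\lambda\mathbf 1_B(x)}{1+\lambda p(B)}.$$
In the numerator, the average probability of the value $x$ tends to $p_x\sum_BQ_{B|x}$. If $\sum_BQ_{B|x}\ne1$ for some $x$, then $\zeta$ has order $n$ and the ratio tends to $0$. Otherwise $Q$ is an $\varepsilon$-LDP protocol with output law $q$, and $\Sigma_n\to\mathbb E\operatorname{Cov}(\xi\mid Y)$. By (5) and (6), the ratio is then at most $\mathrm e^{\Gamma(\mathcal Q,p)}+o(1)$. ∎

### 4.2 A bound independent of the output space

For real $k\ge1$, define
$$C_k=-\frac{k-1}2\log\Big(1-\frac{\lambda^2}{(\lambda+k)^2}\Big).$$
For Randomised Response on $k$ symbols with uniform $p$, every $\kappa_j$ equals $\lambda^2/(\lambda+k)^2$, so $\Gamma=C_k$.

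**Theorem 4.2.** *For every $\varepsilon$-LDP protocol $\mathcal Q$ there is a real $k\ge1$ such that $\Gamma(\mathcal Q,p)\le C_k$ for all $p$ with positive entries.*

*Proof.* Each row of $Q$ is a multiple of a point of $[1,\mathrm e^\varepsilon]^a$. It is therefore a nonnegative combination of the vectors $1+\lambda\mathbf 1_B$ with $B\ne\emptyset$. So $\mathcal Q$ is a postprocessing of a protocol with matrix $Q_{B|x}=m_B(1+\lambda\mathbf 1_B(x))$. Postprocessing can only decrease the quadratic form in (5), so we may assume that $\mathcal Q$ has this shape.

Since the columns sum to one, $r=\lambda\sum_{B\ni x}m_B=1-\sum_Bm_B$ does not depend on $x$. Put
$$q_B=m_B(1+\lambda p(B)),\qquad s_B=\frac{\lambda p(B)}{1+\lambda p(B)}\in\Big(0,\frac\lambda{1+\lambda}\Big].$$
Then $q$ is the law of $Y$, and $\sum_Bq_Bs_B=r$. In particular, $r=\lambda/(\lambda+k)$ for some real $k\ge1$ that does not depend on $p$.

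Let $v^1,\dots,v^{a-1}$ be an orthonormal eigenbasis of the quadratic form, and let $v^j_B=\mathbb E[v^j(X)\mid X\in B]$. Since $v^j$ has mean zero, $\mathbb E[v^j(X)\mid Y=B]=s_Bv^j_B$. Hence
$$\kappa_j=\sum_B\pi_{jB}\,rs_B,\qquad\pi_{jB}=\frac{q_Bs_B(v^j_B)^2}r.$$
By Cauchy–Schwarz,
$$\sum_B\pi_{jB}\le\frac1r\sum_B\lambda m_B\sum_{x\in B}p_x\,v^j(x)^2=1.$$
The function $\Lambda(u)=-\log(1-u)$ is convex with $\Lambda(0)=0$, so $\Lambda(\kappa_j)\le\sum_B\pi_{jB}\Lambda(rs_B)$.

Parseval's identity for the function $\mathbf 1_B/p(B)-1$ gives $\sum_j(v_B^j)^2=1/p(B)-1$. Also $s_B(1/p(B)-1)=\lambda-(1+\lambda)s_B$. Summing over $j$, we obtain
$$2\Gamma(\mathcal Q,p)\le\frac1r\sum_Bq_BJ(s_B),\qquad J(s)=\big(\lambda-(1+\lambda)s\big)\Lambda(rs).$$
The function $J$ is concave on $[0,\frac\lambda{1+\lambda}]$. Indeed,
$$J''(s)=\frac r{(1-rs)^2}\Big[r\big(\lambda-(1+\lambda)s\big)-2(1+\lambda)(1-rs)\Big],$$
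and $r(\lambda-(1+\lambda)s)\le(1+\lambda)(1-rs)$. Jensen's inequality now gives
$$2\Gamma(\mathcal Q,p)\le J(r)/r=(k-1)\Lambda(r^2)=2C_k.\qquad∎$$

So the supremum of $\Gamma$ over all alphabets, distributions and protocols lies between the maximum of $C_k$ over integers and its maximum over reals. Let
$$c_\infty=\max_{\nu>0}\ \frac\nu2\,\Lambda\big((1+\nu)^{-2}\big)\approx0.1488,$$
which is attained near $\nu=0.65$.

**Corollary 4.3.** *For every $\varepsilon$-LDP protocol and every continuous prior,*
$$\gamma_\mu(\mathcal Q)-\delta_\mu(\mathcal Q)\le\min\{\lambda^2/8,\ c_\infty\lambda\}.$$
*Neither constant can be lowered.*

*Proof.* Replacing $k-1$ by $k$ in the definition of $C_k$ shows that $C_k\le c_\infty\lambda$. From $\Lambda(u)\le u/(1-u)$ we get
$$C_k\le\frac{(k-1)\lambda^2}{2k(k+2\lambda)}\le\frac{\lambda^2}8.$$
Conversely, $C_2\sim\lambda^2/8$ as $\lambda\to0$. For the maximising $\nu$, we have $C_{\lceil\nu\lambda\rceil}\sim c_\infty\lambda$ as $\lambda\to\infty$. These values are approached by Randomised Response with priors concentrated near the uniform distribution. ∎

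Thus enlarging the output space cannot make the gap between the two constants arbitrarily large. The term $b\varepsilon/2$ in [1, Section 4.3] can be replaced by the bound of Corollary 4.3.

## 5 Consequences for estimators

As in [1], let $\operatorname{WMSE}^{\mathrm{freq}}(\mathcal Q,\Phi)$ be the largest mean squared error of an estimator $\Phi$ given $F=f$, taken over all $f$. Let $\operatorname{WMSE}^{\mathrm{distr}}(\mathcal Q,\Phi)$ be the corresponding supremum given $P=p$.

**Corollary 5.1.** *For every $\varepsilon$-LDP protocol, every frequency vector $f$ and every function $h\ge0$ of the reports,*
$$\mathbb E[h(\vec Y)\mid F=f]\le M(\varepsilon)\,\mathbb E[h(\vec Y)\mid P=f].$$
*In particular, every estimator satisfies*
$$\operatorname{WMSE}^{\mathrm{freq}}(\mathcal Q,\Phi)\le M(\varepsilon)\operatorname{WMSE}^{\mathrm{distr}}(\mathcal Q,\Phi).$$

*Proof.* Multiply $L(f)\le M(\varepsilon)\ell(f)$ by $h(\vec y)$ and sum over $\vec y$. For the second claim, take $h=\|f-\Phi\|_2^2$. ∎

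If $h$ depends only on the tallies of the reports, the left side is its expectation on any fixed database with frequencies $f$. The corollary also applies to interactive protocols on a fixed database, provided that the users are labelled in random order.

We can now compare the two maximum likelihood estimators. Let $\hat p$ maximise $\ell$ over distributions, and let $\hat f$ maximise $L$ over frequency vectors. The first is the estimator computed in [1], and the second is the one it stands in for.

**Corollary 5.2.** *For every $\varepsilon$-LDP protocol and every outcome $\vec y$,*
$$\ell(\hat p)\le L(\hat f)\le M(\varepsilon)\,\ell(\hat f)\le M(\varepsilon)\,\ell(\hat p),$$
*and*
$$\sum_{i=1}^n\left(\frac{(Q\hat f)_{y_i}}{(Q\hat p)_{y_i}}-1\right)^2\le2\mathrm e^\varepsilon\log M(\varepsilon).\tag{7}$$

*Proof.* The value $\ell(\hat p)=\sum_f\mathbb P(F=f\mid P=\hat p)L(f)$ is an average of values of $L$, which gives the first inequality. The other two follow from the definitions of $M(\varepsilon)$ and $\hat p$.

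Let $\rho_i=(Q\hat f)_{y_i}/(Q\hat p)_{y_i}$, so that $\rho_i\le\mathrm e^\varepsilon$. We have just shown that $-\sum_i\log\rho_i\le\log M(\varepsilon)$. The derivative of $\log\ell$ at $\hat p$ towards $\hat f$ is $\sum_i(\rho_i-1)$, and this is at most zero. Hence $\sum_i(\rho_i-1-\log\rho_i)\le\log M(\varepsilon)$. Finally,
$$\rho-1-\log\rho=\int_1^\rho\frac{u-1}u\,\mathrm du\ge\frac{(\rho-1)^2}{2\max\{1,\rho\}}.\qquad∎$$

The left side of (7) is the squared distance from $\hat f$ to $\hat p$ in the observed Fisher information. For a full-rank protocol and an interior $p$, the squared distance from $\hat p$ to $p$ in this metric is asymptotically $\chi^2$ with $a-1$ degrees of freedom. So for fixed $\varepsilon$ and a large alphabet, the difference between the two estimators is small compared with their error.

## 6 Further research

We conjecture that $M(\varepsilon)=M_{\mathrm{RR}}(\varepsilon)$ for every $\varepsilon$. Our proof leaves out a bounded interval, and we have not computed $\varepsilon_0$. The step from (2) to (3) discards the factor $(N-u_i)/(N-1)$, and closing the gap will probably require keeping it.

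It would also be useful to know whether the smaller constant $c_\infty$ remains valid when the alphabet grows with $n$. This is the regime of large-domain applications, where Theorem 4.1 does not apply.

Finally, $M(\varepsilon)$ is doubly exponential in $\varepsilon$ because it must cover every function of the reports. For a specific loss, and an estimator that may be modified, a much smaller factor could suffice.

## Appendix A: Proof of Lemma 3.4

**The case $d=1$.** For $z\ge1$ we have $h_1(z)=1-\log(1+1/z)=z\psi(1/z)$. For $z\le1$, the function $h_1(z)=z-\log(1+z)$ is convex and vanishes at $0$. Hence $h_1(z)\le(1-\log2)z\le0.307\,z$.

**The case $d\ge2$, $z\le1$.** Put $v=dz$. Since $d-1\ge d/2$,
$$h_d'(z)=\frac{dz}{(1+(d-1)z)(1+dz)}\le\frac v{(1+v/2)(1+v)}.$$
Integrating, and using $\log y\le(y-1)/\sqrt y$ for $y\ge1$, we get
$$\frac{h_d(z)}z\le\frac2v\log\frac{(1+v/2)^2}{1+v}\le\frac v{(2+v)\sqrt{1+v}}.$$
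Now $(2+v)^2(1+v)\ge8v+5v^2+v^3\ge(5+2\sqrt8)v^2>10v^2$. So $h_d(z)\le z/\sqrt{10}\le0.317\,z$.

**The case $d\ge2$, $z\ge1$.** Here
$$h_d(z)=\frac{\log d}{d-1}-\log\Big(1+\frac1{dz}\Big)\le\log2,\qquad h_d'(z)=\frac1{z(1+dz)}\le\frac13.$$
For $1\le z\le3$, the previous case gives $h_d(z)\le0.317+(z-1)/3\le0.328\,z$. For $z\ge3$, we have $h_d(z)\le\log2\le0.328\,z$. ∎
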